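# How Fast Can Actions Be Added? A Sharp Limit for Posterior Sampling in Human-in-the-Loop Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandel, Liu, Brunskill, and Popović (2017) let a human supply new actions to a reinforcement learner at states chosen by their Expected Local Improvement (ELI) rule. They prove that the action set eventually supports a near-optimal policy, and they run ELI with posterior sampling (PSRL) and one new action every 20 episodes. We determine when such a system also *earns* the optimal return. We assume an i.i.d. expert at each state, reachable states, and outcome probabilities bounded away from zero. Under two nondegeneracy conditions adapted from the original guarantee, the average return of ELI with PSRL converges to the optimum if and only if $o(t/\log t)$ actions are added in $t$ episodes. No other state selector lets PSRL tolerate a faster schedule. For acyclic environments with a unique best outcome at each state, we identify what ELI earns with one action every $L$ episodes: up to $O(1/L)$, the return of discarding every action at its first failure. This can be near zero when the optimum is near one. For one-step problems, we also find the exact limiting return at the critical rate.

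## 1 Introduction

Imagine a tutoring system whose author writes one more hint after every twenty students. The system chooses where each hint is needed and learns from students which hints to show. Its collection of hints keeps improving. Will its students eventually see the good ones?

Mandel et al. (2017) formalized this loop and proposed ELI for choosing where to add each action. Their non-starving lemma says that an $\epsilon$-optimal policy eventually becomes *available*, whatever the timing of the additions. Their stated objective, however, is reward, and they leave open when actions should be added. It is natural to try to strengthen the lemma to a guarantee on the return, perhaps with a better state selector.

In this paper we show how far this is possible with PSRL, the learner used in their experiments. We assume an i.i.d. expert, reachable states, and outcome probabilities bounded away from zero.

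- **A threshold for all selectors (Theorem 1).** With $o(t/\log t)$ additions in $t$ episodes, every non-starving selector attains the optimal average return. Under two nondegeneracy conditions, every other schedule fails almost surely, for every selector, even one that knows the expert's distributions.
- **The return at a fixed period (Theorem 2).** Suppose the environment is acyclic with unique best outcomes, and an action is added every $L$ episodes. Then ELI with PSRL earns, up to $O(1/L)$, the return of a win-stay, lose-shift rule. That return does not depend on $L$, so a longer period does not close the gap to the optimum.
- **The return at the threshold (Theorem 3).** In one-step problems with about $t/(\lambda\log t)$ additions, the average return converges to an explicit function of $\lambda$.

The cause is that PSRL maximizes over one sample per action. With enough actions, the winner is decided by the far tails of the posteriors, which say little about the means. Our results are asymptotic and do not contradict the finite experiments of Mandel et al.

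## 2 Problem Setup

We use the outcome model of Mandel et al. There are $S$ states and $d\ge2$ outcomes. Outcome $\omega$ at state $s$ gives a known reward $R(s,\omega)\ge0$ and a known successor $T(s,\omega)$, which may be the terminal symbol $\bot$. Episodes start at $s_0$ and stop at $\bot$ or after $\tau$ steps. Rewards are scaled so that any path of at most $\tau$ steps earns at most 1.

We identify an action with its unknown outcome distribution. The actions $p_{s,1},p_{s,2},\dots$ at $s$ are drawn independently from an expert distribution $\nu_s$, and each state starts with its first action. A deterministic *schedule* $n(t)\to\infty$ gives the number of additions made before episode $t$ starts, at most one per episode. A *selector* chooses the state for each addition. It may use the observed history, randomness, and the $\nu_s$. Let $n_s(t)\le t+1$ be the number of actions at $s$ in episode $t$.

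PSRL (Strens 2000; Osband, Russo, and Van Roy 2013) gives each action an independent prior $\pi=\mathrm{Dirichlet}(c,\dots,c)$ with $c>0$. In each episode it draws one posterior sample per action and follows an optimal policy of the sampled model.

ELI, in its default BOSS version, draws $J$ posterior samples per action and step. It computes by backward induction

$$w_{s,h}(\omega)=R(s,\omega)+\hat V_{h+1}(T(s,\omega)),\qquad \hat V_h(s)=\max_{\text{samples }X}X\cdot w_{s,h}.$$

The *local gap* at $(s,h)$ is $\max_\omega w_{s,h}(\omega)-\hat V_h(s)$. A state's *score* is the sum of its local gaps divided by two plus its number of actions. ELI selects a state of maximum score.

Let $V^*$ be the optimal value when all of $\operatorname{supp}\nu_s$ is available at every $s$. Let $\bar G_t$ be the average return of the first $t$ episodes. We always assume the following.

**(A1)** Every state can be visited within an episode, and there is $\delta>0$ with $p(\omega)\ge\delta$ for all $s$, $\omega$, and $p\in\operatorname{supp}\nu_s$.

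Each state is then visited with probability at least $\delta^\tau$ in each episode. Restricting a selector to visited states therefore matters only finitely often. Where stated, we also assume:

**(A2)** Each $\nu_s$ has a density. Each state has outcomes $\omega^+,\omega^-$ with the same successor and $R(s,\omega^+)-R(s,\omega^-)\ge\Delta>0$.

The second condition appears in the non-starving lemma. The first replaces its assumption that actions come from the prior restricted to a class of positive probability.

## 3 Related work

**Posterior Sampling with Fixed Actions.** Osband et al. (2013) bound the Bayesian regret of PSRL for a fixed action set. In bandits, Thompson sampling uses a suboptimal arm about $(\log t)/K$ times (Kaufmann, Korda, and Munos 2012; Riou and Honda 2020), where $K$ is the divergence of Lai and Robbins (1985) and Burnetas and Katehakis (1996). This count suggests the scale $t/\log t$, and Theorem 3 uses the same divergence and the same style of tail estimate. Those results fix the number of arms. They do not describe what happens when the required exploration exceeds the time available.

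**Many-Armed Bandits.** Over-exploration with many arms is a known phenomenon. Russo, Tse, and Van Roy (2017) show that Thompson sampling never repeats an action in a deterministic bandit with infinitely many arms. Limiting the number of arms is a standard remedy (Wang, Audibert, and Munos 2008; Bayati et al. 2020). The rule that emerges in Theorem 2 is the win-stay, lose-shift rule of Robbins (1952), in the one-failure form studied by Berry et al. (1997). There it is a designed strategy, whereas here PSRL falls into it.

**Arriving Arms.** Ghalme et al. (2021) observe that standard algorithms over-explore when an arm arrives in every round, and prove linear regret for all algorithms when the best arm may arrive at any time. Kalvit and Zeevi (2022) study deteriorating reservoirs, and Zheng, Xu, and Yang (2026) study screening of arriving arms. We know of no earlier necessary and sufficient arrival rate for posterior sampling, or formula for its limiting return under continuing arrivals, even with one state.

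## 4 The Long-Run Return

All statements about runs hold almost surely, and the meaning of "large $u$" may depend on the run. Norms are $\ell_1$.

Give every action an infinite tape of independent outcomes, which its uses read in order. Probabilities concerning posterior samples are conditional on the true actions, all tapes, and the past. Under this conditioning the samples are independent Dirichlet vectors. Martingales involving outcomes do not condition on unread tape entries. We use three standard facts.

- **(F1)** Adapted events occur infinitely often exactly when their conditional probabilities have infinite sum.
- **(F2)** A martingale with bounded increments is $o(t)$ after $O(t)$ steps. In particular, events whose conditional probabilities tend to zero occur in $o(t)$ of the first $t$ episodes.
- **(F3)** In an i.i.d. nonnegative integrable sequence, any $o(t)$ of the first $2t+1$ terms sum to $o(t)$. This follows from truncation and the strong law.

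### Estimating posterior tails

Let $\zeta_{s,i}(\epsilon)$ be the last $N$ for which the first $N$ tape entries have empirical distribution more than $\epsilon$ from $p_{s,i}$, or 0 if there is none. For fixed $s$ these variables are i.i.d., with exponential tails by Hoeffding's inequality. Hence $\max_{i\le t+1}\zeta_{s,i}(\epsilon)=O(\log t)$. Write $\zeta_{s,i}=\zeta_{s,i}(\delta/2)$. After $N>\zeta_{s,i}$ uses, every outcome has appeared at least $\delta N/2$ times.

**Lemma 1. (Beta tails)** *There is $\kappa=\kappa(c)>0$ such that, for $a,b\ge c$ and $0<x\le1/2$,*

$$\frac{\kappa x^a}{a}\le \Pr(\mathrm{Beta}(a,b)\le x)\le 2\left(\frac{e\,x\,(a+b)}{a}\right)^a.$$

*Proof.* The probability increases with $b$. At $b=c$, the density at $y\le1/2$ is at least $2^{-c}y^{a-1}/\mathrm B(c,c)$, which gives the lower bound. For the upper bound, integrate the density using $(1-y)^{b-1}\le2$, $\Gamma(a+b)/\Gamma(b)\le(a+b)^a$, and $\Gamma(a+1)\ge(a/e)^a$. ∎

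**Lemma 2. (Large deviations)** *For each $\epsilon>0$ there is $C_\epsilon$ with the following property. If an action has $N$ uses and empirical distribution $\hat p$ with all entries at least $\delta/2$, then its sample $X$ satisfies, for every Borel set $E$,*

$$\int_E e^{-N\,\mathrm{KL}(\hat p\|q)}\,\pi(dq)\le\Pr(X\in E)\le C_\epsilon e^{\epsilon N}\sup_{q\in E}e^{-N\,\mathrm{KL}(\hat p\|q)}.$$

*Proof.* The posterior is $\pi$ reweighted by $e^{-N\,\mathrm{KL}(\hat p\|q)}$. The normalizer is at most 1 and at least $e^{-\epsilon N}\pi\{q:\mathrm{KL}(\hat p\|q)\le\epsilon\}$. The last set contains a ball around $\hat p$ of fixed radius, so its mass is bounded below. ∎

With Pinsker's inequality, this gives, for $\epsilon\le\delta$ and $N>\zeta_{s,i}(\epsilon/2)$,

$$\Pr(\|X-p_{s,i}\|>\epsilon)\le C'_\epsilon e^{-N\epsilon^2/16}.\tag{1}$$

Let $g_{s,i}(\epsilon)$ be the infimum, over all numbers of uses, of $\Pr(\|X-p_{s,i}\|\le\epsilon)$. Each of these probabilities is positive, and they tend to 1 by (1). So $g_{s,i}(\epsilon)>0$.

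### Finding the threshold

The lower bound rests on one observation: many lightly used actions shut out every heavily used action, however good it is.

**Lemma 3. (Crowding out)** *Assume (A2). There is a constant $D$ such that the following holds for all large $u$, all $s$, and all integers $0\le k\le(\log u)/D$. If $s$ starts episode $u$ with at least $\sqrt u$ actions that have at most $k$ uses, then every action $i$ used at $s$ in that episode starts it with at most $\max\{\zeta_{s,i},D(k+1)\}$ uses.*

*Proof.* Put $a_k=k+cd$ and $x=u^{-1/(4a_k)}$. For large $u$ we have $x\le e^{-D/8}$.

By Lemma 1, a lightly used action puts sampled mass at least $1-x$ on any given outcome with probability at least $\kappa u^{-1/4}/a_k$. So, except with probability $d\exp(-\kappa u^{1/4}/a_k)$, every outcome gets this much mass from some sample at $s$.

Suppose this happens, and let $w\in[0,1]^d$ be the vector of rewards plus sampled continuation values at any step. The sample $X$ chosen at $s$ satisfies

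$$\max w-x\le X\cdot w\le\max w-\Delta X(\omega^-).$$

Thus $X(\omega^-)\le x/\Delta$.

For an action with $N>\max\{\zeta_{s,i},D(k+1)\}$ uses, $X(\omega^-)$ is $\mathrm{Beta}(a,b)$ with $a\ge c+\delta N/2$ and $(a+b)/a\le d+2/\delta$. Choose $D$ so large that $a\ge32a_k$ and $e(d+2/\delta)x/\Delta\le\sqrt x$. Lemma 1 then gives

$$\Pr(X(\omega^-)\le x/\Delta)\le2x^{16a_k}=2u^{-4}.$$

After a union bound over actions, states, and $k$, the exceptional probabilities are summable in $u$. Apply (F1). ∎

**Theorem 1. (Threshold)** *Assume (A1), and run PSRL with any selector. Almost surely:*

*(a) If $n(t)=o(t/\log t)$ and every state is selected infinitely often, then $\bar G_t\to V^*$.*

*(b) If (A2) holds and $\limsup_t n(t)(\log t)/t>0$, then $\liminf_t\bar G_t<V^*$.*

*In particular, under (A1) and (A2), ELI attains $\bar G_t\to V^*$ if and only if $n(t)=o(t/\log t)$.*

*Proof.* Define the *loss* of using $p$ at state $s$ and step $h$ as $V_h^*(s)-Q_h^*(s,p)\ge0$. Telescoping and (F2) give

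$$t(V^*-\bar G_t)=(\text{total loss in the first $t$ episodes})+o(t).\tag{2}$$

In particular, $\limsup\bar G_t\le V^*$.

**Part (a).** Fix $\epsilon\le\delta$ and a finite $\epsilon$-net of each $\operatorname{supp}\nu_s$. For a net point $q$, the strong law gives

$$\sum_{i:\|p_{s,i}-q\|\le\epsilon}g_{s,i}(\epsilon)=\infty.$$

Since $n_s(u)\to\infty$, the probability that no sample at $s$ is within $2\epsilon$ of $q$ tends to zero. When all net points are matched, every action in the support is within $3\epsilon$ of a sample. By backward induction and (F2), the sampled optimal value $\tilde V$ therefore satisfies

$$\tilde V\ge V^*-3\tau\epsilon\quad\text{in all but $o(t)$ of the first $t$ episodes.}\tag{3}$$

This step does not use the rate of the schedule.

By (1) and (F1), there is $C$ such that, for large $u$, every action with at least $C\log u$ uses has its sample within $\epsilon$ of the truth. At most $(n(t)+S)(C\log t+1)=o(t)$ of the first $t$ episodes use an action that starts the episode with fewer than $C\log t$ uses.

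Within an episode, $\tilde V$ minus the return equals $\sum_h(X_h-e_{\omega_h})\cdot w_h$. Here $X_h$ is the chosen sample, $e_{\omega_h}$ is the indicator of the observed outcome, and $w_h\in[0,1]^d$ holds the rewards plus sampled continuation values. Replacing $e_{\omega_h}$ by the true distribution of the chosen action changes the total by $o(t)$, by (F2). Hence $\liminf\bar G_t\ge V^*-4\tau\epsilon$. Let $\epsilon\to0$.

**Part (b).** We first find actions that are bad at every step. Let $v=e_{\omega^+}-e_{\omega^-}$. Consider the points $p\in\operatorname{supp}\nu_s$ such that $p+zv\notin\operatorname{supp}\nu_s$ for all $z>0$. Each line parallel to $v$ contains at most one of them, so they have $\nu_s$-measure zero. Hence there is $z_0>0$ such that, at every state, with probability at least $1/2$ we have $p+zv\in\operatorname{supp}\nu_s$ for some $z\ge z_0$. Call such an action *bad*. Each of its uses loses at least $z_0\Delta$.

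Suppose $\bar G_t\to V^*$. By (2), bad actions receive $o(t)$ uses. Given the history and the previously used actions, an action used for the first time is bad with probability at least $1/2$. By (F2), only $o(t)$ distinct actions are used in $t$ episodes.

By hypothesis there are a state $s$, a constant $\rho>0$, and infinitely many $t$ with $n_s(t)\ge\rho t/\log t$. Take such a large $t$ and put $j_0=\lfloor\log_2n_s(t)\rfloor$. For $j\ge j_0$, the strong law shows that the block of indices $I_j=(2^{j-1},2^j]$ contains at least $2^{j-3}$ bad actions. Let $W_j$ be their total number of uses in the first $2t$ episodes, and set $k_j=\lfloor2^{4-j}W_j\rfloor$. Then:

- $\sum_jW_j=o(t)$;
- $k_j=o(\log t)$, uniformly in $j\ge j_0$;
- at least $2^{j-4}\ge\sqrt{2t}$ actions of $I_j$ have at most $k_j$ uses after episode $2t$.

In an episode $u\in(t,2t]$, let $j=\lfloor\log_2n_s(u)\rfloor$. All of $I_j$ is present, every available index is below $2^{j+1}$, and Lemma 3 applies with $k=k_j$. So an action $i$ used at $s$ in this window has at most

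$$\tau+\zeta_{s,i}+D+D\sum_{j\ge j_0:\,2^{j+1}>i}k_j$$

uses at the end of the window. Sum this over the $o(t)$ actions used. The first three terms contribute $o(t)$ by (F3). The last contributes at most $D\sum_j2^{j+1}k_j\le32D\sum_jW_j=o(t)$. But $s$ is visited at least $\delta^\tau t-o(t)$ times in the window, a contradiction.

**ELI.** It remains to check that ELI starves no state, which follows the idea of the original lemma. The selected state has score at most $\tau/(n_s+2)$, so the maximum score tends to zero. Suppose $s$ has only finitely many actions. Since each $g_{s,i}(\delta/2)$ is positive, (F1) shows that, infinitely often, all ELI samples at $s$ have $X(\omega^-)\ge\delta/2$. Its local gaps are then at least $\Delta\delta/2$, so its score does not tend to zero. This is a contradiction. ∎

### Adding actions at a fixed period

We now take $n(t)=\lfloor t/L\rfloor$ and ask what the system earns. Assume the environment is *acyclic*: every outcome sequence from every state reaches $\bot$ within $\tau$ steps. Define

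$$U(s)=\max_\omega\,[R(s,\omega)+U(T(s,\omega))],\qquad U(\bot)=0.$$

Assume that each maximum is attained by a unique *best outcome* $\omega_s$, with margin at least $\sigma>0$. Any other outcome at $s$ is a *failure*.

Consider the rule that keeps an action until its first failure and then replaces it with a fresh draw. The mean lifetime of an action and the long-run outcome distribution at $s$ are

$$m_s=\mathbb E_{\nu_s}\!\left[\frac1{1-p(\omega_s)}\right],\qquad \bar p_s=\frac1{m_s}\,\mathbb E_{\nu_s}\!\left[\frac{p}{1-p(\omega_s)}\right].$$

Let $V^{\rm ws}(s)$ be the value of the Markov chain with outcome distributions $\bar p_s$, and let $m=\max_sm_s$.

To see why this rule appears, consider the sampled failure probability $Y=1-X(\omega_s)$. For an action with $f$ failures, $Y$ is a Beta variable with first parameter $f+\alpha$, where $\alpha=c(d-1)$. The action has at most $\zeta_{s,i}+2f/\delta$ uses. So Lemma 1 gives, for all actions present in a late episode $u$ and all $y\le1/2$,

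$$\frac{\kappa\,y^{f+\alpha}}{f+\alpha}\le\Pr(Y\le y)\le2\,(Cy\log u)^{f+\alpha}.\tag{4}$$

When $y$ is polynomially small in $u$, each failure costs a polynomial factor. Successes contribute only logarithmic factors.

We must show that ELI drives *every* state into this regime. For an integer $B$, call episode $u$ *$B$-stocked* if every state starts it with at least $u^{1/B}$ actions that have at most $B$ failures.

**Lemma 4. (Stocking)** *Suppose the selector is ELI, or satisfies $\liminf n_s(t)/t>0$ for every $s$. For every $\epsilon>0$ there is $B$ such that at most $\epsilon t+o(t)$ of the first $t$ episodes are not $B$-stocked.*

*Proof.* A state is visited at most once per episode. If it has at least $\rho u$ actions before episode $u$, then at least half of them have at most $2/\rho$ uses. This settles the second kind of selector.

For ELI, fix $\rho>0$. Call the request before episode $u$ *heavy* if the selected state already has at least $\rho u$ actions. At most $S\rho t$ requests up to episode $t$ are not heavy.

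Put $\eta=1/(2(2/\rho+cd))$. An action with at most $2/\rho$ uses puts sampled mass at least $1-u^{-\eta}$ on a given outcome with probability $\Omega(u^{-1/2})$, by Lemma 1. By (F1), for large $u$, every state with at least $\rho u$ actions has such an ELI sample for every step and outcome. Its score is then at most $\tau u^{-\eta}/(\rho u)$.

ELI selects the maximum score. So at a late heavy request, every local gap at *every* state is at most $x=2\tau u^{-\eta}/\rho$. Backward induction gives $\hat V_1(s)\ge U(s)-\tau x$. The sample attaining $\hat V_1(s)$ has value at most $U(s)-\sigma Y$. Thus every state has a step-1 sample with $Y\le\tau x/\sigma\le u^{-\eta/2}$.

Choose $B>\max\{6/\eta,\,6/(\eta\alpha)\}$. If a state has fewer than $u^{2/B}$ actions with at most $B$ failures, then (4) bounds the probability of such a sample by

$$2J\left(u^{2/B-\eta\alpha/3}+(u+1)u^{-2}\right)\to0.$$

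By (F2), all but $o(t)$ heavy requests find at least $u^{2/B}$ such actions at every state. The next $L$ episodes use at most $L$ of them per state, so these episodes are $B$-stocked when $u$ is large. Take $\rho=\epsilon/(LS)$. ∎

**Lemma 5. (Fewest failures first)** *For every $B$ there are an integer $F$ and $\xi\in(0,1)$ such that all but $o(t)$ of the $B$-stocked episodes $u\le t$ are orderly. Here "orderly" means that every action used has at most $F$ earlier failures, and fewer than $u^{1-\xi}$ actions at its state have fewer failures than it.*

*Proof.* Put $x=u^{-1/(2B(B+\alpha))}$. By (4), each action with at most $B$ failures has $Y\le x$ with probability $\Omega(u^{-1/(2B)})$. By (F1), in late stocked episodes every state has such a PSRL sample. All sampled values are then within $\tau x\le\sigma/2$ of $U$.

In the sampled model, $\omega_s$ therefore beats each other outcome by an amount in $[\sigma/2,1]$. It follows that the sample chosen at $s$ satisfies

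$$Y\le\frac2\sigma\min_iY_{s,i}.\tag{5}$$

In particular, $Y\le2x/\sigma$. For large enough $F$, (4) shows that each action with more than $F$ failures meets this bound with probability at most $u^{-3}$. The first property follows from (F1).

For the second, fix $1\le f\le F$. Put $a=f+\alpha$, $\beta=1/(2a-1)$, and $y=u^{-1/(a-1/2)}$, so that

$$y^{a-1}=u^{-1+\beta},\qquad y^a=u^{-1-\beta}.$$

Take $\xi=1/(4(F+\alpha))\le\beta/2$. Suppose at least $u^{1-\xi}$ actions at $s$ have fewer than $f$ failures. By (4), one of them has $Y\le y$, except with probability $\exp(-\kappa u^{\beta/2}/a)$. The probability that any action with at least $f$ failures has $Y\le2y/\sigma$ is at most $u^{-\beta+o(1)}$. By (5), the probability of using such an action tends to zero. Apply (F2) to each of the finitely many pairs $(s,f)$. ∎

**Theorem 2. (Fixed period)** *Assume (A1), an acyclic environment with unique best outcomes, and $n(t)=\lfloor t/L\rfloor$. Run PSRL with ELI, or with any selector for which $\liminf n_s(t)/t>0$ at every state. Almost surely,*

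$$\limsup_{t\to\infty}\left|\bar G_t-V^{\rm ws}(s_0)\right|\le\frac m{4L}.$$

*Proof.* Fix $\epsilon$, and take $B$, $F$, and $\xi$ from Lemmas 4 and 5. At most $\epsilon t+o(t)$ of the first $t$ episodes are not orderly.

Fix $s$. Cut each tape just after each failure, and number the segments from 0. An action with $f$ failures is reading segment $f$. For fixed $f$, these segments are i.i.d. across actions. By Wald's identity, each contains outcome $\omega$ an expected $m_s\bar p_s(\omega)$ times. So segment $f$ of the first $j$ actions contains $\omega$ a total of $j\,m_s\bar p_s(\omega)+o(t)$ times, uniformly in $j\le t+1$.

Let $r=\lceil t^{1-\xi}\rceil$. For $0\le f\le F$, list in order of arrival the available actions that have at most $f$ failures after episode $t$. Let $j_f$ be the index of the $r$-th, or $n_s(t)$ if there are fewer than $r$. Put $j_{-1}=n_s(t)$. Two facts follow.

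- All but at most $r$ of the actions $i\le j_f$ have finished segment $f$.
- No action $i>j_{f-1}$ has read from segment $f$ in an orderly episode. For $f=0$, it has not arrived. For $f\ge1$, whenever it was present, so were $r$ older actions with fewer than $f$ failures.

Let $M_s(\omega)$ count outcome $\omega$ at $s$ in the first $t$ episodes, and let $\Lambda=j_0+\dots+j_F$. The first fact and (F3) bound $M_s(\omega)$ from below. The second bounds it from above, since $\sum_{f=0}^Fj_{f-1}\le\Lambda+n_s(t)$. Together they give

$$-o(t)\le M_s(\omega)-\Lambda\,m_s\bar p_s(\omega)\le n_s(t)\,m_s\bar p_s(\omega)+\epsilon t+o(t).\tag{6}$$

Let $A_s(\omega)=R(s,\omega)+V^{\rm ws}(T(s,\omega))-V^{\rm ws}(s)$. Telescoping each episode gives

$$t\left(\bar G_t-V^{\rm ws}(s_0)\right)=\sum_{s,\omega}M_s(\omega)A_s(\omega).$$

Under $\bar p_s$, the variable $A_s$ has mean zero and takes values in an interval of length 1. Its positive and negative parts therefore each have mean at most $1/4$. Substituting (6), the terms in $\Lambda$ vanish, and the sum has absolute value at most

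$$\frac14\sum_sm_sn_s(t)+Sd\epsilon t+o(t).$$

Use $\sum_sn_s(t)\le t/L+S$ and let $\epsilon\to0$. ∎

The second class of selectors includes the Random and ELI-Limit rules of Mandel et al. Thus ELI's long-run advantage over random selection is at most $m/(2L)$ in this setting.

### Adding actions at the critical rate

Finally, take one state, $\tau=1$, and a nonconstant reward vector $R$ with largest entry $R_{\max}$. All selectors now coincide. Write $\mu(p)=p\cdot R$. By (A1), $V^*<R_{\max}$. For $\theta<R_{\max}$, define

$$K(p,\theta)=\min\{\mathrm{KL}(p\|q):\mu(q)\ge\theta\},\qquad \Phi(\theta)=\mathbb E_\nu\!\left[\frac1{K(p,\theta)}\right].$$

For $p$ in the interior of the simplex, $K$ is finite and jointly convex, hence continuous. It is zero for $\theta\le\mu(p)$ and then increases strictly, tending to infinity at $R_{\max}$. So $\Phi$ decreases continuously and strictly from $\lambda_c=\Phi(V^*)\in(0,\infty]$ to zero. Define the level

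$$\theta_\lambda=\begin{cases}\Phi^{-1}(\lambda)&\text{if }\lambda<\lambda_c,\\ V^*&\text{if }\lambda\ge\lambda_c.\end{cases}$$

Informally, PSRL tests each action until it can rule out a mean of $\theta_\lambda$. When $\lambda<\lambda_c$, no action has a mean that high, and the tests consume all the time.

**Theorem 3. (Critical rate)** *In this one-step setting, assume (A1) and $n(t)\sim t/(\lambda\log t)$ with $0<\lambda<\infty$. Under PSRL, almost surely,*

$$\bar G_t\longrightarrow V^*-\frac1\lambda\,\mathbb E_\nu\!\left[\frac{V^*-\mu(p)}{K(p,\theta_\lambda)}\right].$$

*Proof.* For $\theta<R_{\max}$, write $K_i=K(p_i,\theta)$ and $\ell_i(t)=(\log t)/K_i$. Let $N_i(u)$ count the uses of action $i$ before episode $u$.

**Step 1: tails.** For every $\epsilon>0$ there are i.i.d. integrable $Z_i$ such that, after $N>Z_i$ uses,

$$e^{-(K_i+\epsilon)N}\le\Pr(\mu(X_i)>\theta)\le e^{-(K_i-\epsilon)N}.\tag{7}$$

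Take $Z_i=\zeta_i(\epsilon')$ plus a large constant, with $\epsilon'$ small. The upper bound follows from Lemma 2 and uniform continuity of $K(\cdot,\theta)$.

For the lower bound, fix a closed interior ball $H$ on which $\mu>\theta$, and let $q^*$ attain $K(\hat p,\theta)$. On $(1-z)q^*+zH$ we have $\mu>\theta$ and $\mathrm{KL}(\hat p\|\cdot)\le K(\hat p,\theta)-\log(1-z)$. For fixed small $z>0$, the prior mass of this set is bounded below. Apply Lemma 2.

For every $N$, the probability in (7) is also at least $e^{-C(N+1)}$, because outcome probabilities are bounded below on $H$.

**Step 2: few excess uses.** Suppose $K(\cdot,\theta)$ is bounded away from zero on a set $E$. We claim that only $o(t)$ of the first $t$ episodes use an action that has $p_i\in E$, sampled mean above $\theta$, and at least $\ell_i(t)$ earlier uses.

Fix a small $\eta>0$ and take $\epsilon$ small relative to it. Uses at counts between $\ell_i(t)$ and $(1+\eta)\ell_i(t)+Z_i$ total $O(\eta t)+o(t)$. If $N_i(u)>(1+\eta)\ell_i(u)+Z_i$, then by (7) the sampled mean exceeds $\theta$ with probability at most $u^{-1-\eta/2}$. A union bound and (F2) show that this happens in $o(t)$ episodes. Let $\eta\to0$.

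**Step 3: quiet episodes.** Let $\theta>V^*$, and call an episode *quiet* if no sampled mean exceeds $\theta$. We claim that, along quiet episodes $u$,

$$\sum_{i\le n(u)+1}(\ell_i(u)-N_i(u))^+=o(u).\tag{8}$$

Take $\eta$ and $\epsilon$ as in Step 2. By Step 1, an action with $Z_i\le\sqrt{\log u}$ and $N_i(u)\le(1-\eta)\ell_i(u)$ exceeds $\theta$ with probability at least $u^{-1+\eta/2}$. By (F1), late quiet episodes have fewer than $u^{1-\eta/4}$ such actions. Only $o(n(u))$ actions have $Z_i>\sqrt{\log u}$. So the sum in (8) is $O(\eta u)+o(u)$ for every $\eta$.

**Step 4: the last quiet episode is recent.** Let $\theta>\theta_\lambda$, so that $\Phi(\theta)<\lambda$. Let $u$ be the last quiet episode up to $t$, or 1 if there is none. Then

$$\mathcal D:=\sum_{i\le n(t)+1}(\ell_i(t)-N_i(u))^+\le\frac{\Phi(\theta)}\lambda(t-u)+o(t).\tag{9}$$

For $u\le\sqrt t$, this is the strong law for $1/K_i$. Otherwise $n(u)\log(t/u)=o(t)$. The actions present at $u$ then contribute $o(t)$ by (8), and the later ones contribute the right side by the strong law.

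Every episode after $u$ uses a sample with mean above $\theta$. Step 2 gives $t-u\le\mathcal D+o(t)$. With (9), this forces $t-u=o(t)$ and $\mathcal D=o(t)$. Applying the strong law and letting $\theta\downarrow\theta_\lambda$, we obtain, for each bounded measurable $\varphi\ge0$,

$$\liminf_t\frac1t\sum_iN_i(t)\varphi(p_i)\ge\frac1\lambda\,\mathbb E_\nu\!\left[\frac{\varphi(p)}{K(p,\theta_\lambda)}\right].\tag{10}$$

**Step 5: the limit.** Taking $\varphi=V^*-\mu$ in (10) gives the required lower bound on the average loss. If $\lambda<\lambda_c$, then $\Phi(\theta_\lambda)=\lambda$, and $\varphi=1-(V^*-\mu)$ gives the matching upper bound.

If $\lambda\ge\lambda_c$, fix $\gamma>0$ and $\theta\in(V^*-\gamma,V^*)$. Let $E=\{p\in\operatorname{supp}\nu:\mu(p)\le V^*-\gamma\}$. By (3), all but $o(t)$ episodes use a sample with mean above $\theta$. Step 2 then bounds the upper limit of the average loss by

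$$\gamma+\frac1\lambda\int_E\frac{V^*-\mu(p)}{K(p,\theta)}\,\nu(dp).$$

Let $\theta\uparrow V^*$ and then $\gamma\downarrow0$. Equation (2) converts the average loss into the return. ∎

When $\lambda>\lambda_c$, actions that are suboptimal by any fixed amount take at most a fraction $\lambda_c/\lambda$ of the time. The remaining time concentrates at the top of the expert's range. This has the same form as condensation in the fitness model of Bianconi and Barabási (2001).

## 5 Examples

The first two examples have one state, one step, outcomes worth 1 and 0, and $c=1$. Here $V^{\rm ws}=1-1/m$. All numbers come from Theorem 2, not from simulation.

**An ordinary expert.** Let the success probability be uniform on $[0.1,0.5]$, and take $L=20$. Then $m=2.5\ln1.8\approx1.469$, and every limit point of $\bar G_t$ lies in $[0.301,0.338]$. Choosing actions uniformly at random earns $0.3$, and the optimum is $0.5$. As $L$ grows, the interval shrinks to about $0.319$. In contrast, the schedule $n(t)=\lfloor\sqrt t\rfloor$ earns $0.5$ by Theorem 1.

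This expert is the prior restricted to an interval. Condition on the first action being $\epsilon$-optimal, an event of positive probability. Every hypothesis of the non-starving lemma then holds, and so does our almost-sure conclusion. The system ends up far worse off than if it had never asked for an action.

**A poor expert.** For small $\epsilon$, let the success probability be uniform on $[1-2\epsilon,1-\epsilon]$ with probability $\epsilon^2$, and uniform on $[\epsilon/2,\epsilon]$ otherwise. Then $V^*=1-\epsilon$ and $m=1+O(\epsilon)$. Excellent actions arrive infinitely often, yet the long-run return is at most $1/(4L)+O(\epsilon)$.

**Rare best outcomes.** In the setting of Theorem 2, suppose $p(\omega_s)\le\epsilon$ for every action at every state. Then $\bar p_s\ge(1-\epsilon)\mathbb E_{\nu_s}[p]$ entrywise. So $V^{\rm ws}(s_0)$ is within $\tau\epsilon$ of the value of playing a random expert action at every step. Up to this error and $m/(4L)$, learning brings no long-run benefit.

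## 6 Conclusion

Under (A1) and (A2), the non-starving guarantee extends to the return of PSRL exactly for schedules with $n(t)=o(t/\log t)$, and no choice of where to add actions moves this boundary. The obstruction belongs to PSRL, and asking for actions less often removes it. Several questions remain. We have not bounded the time at which the decline begins. We have not treated experts whose outcome probabilities approach zero, including an expert who draws from the unrestricted prior. We also do not know the limiting return for environments with cycles, or at the critical rate with several states.
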